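\documentclass[preprint,amsmath,amssymb,aps]{revtex4-2}

\newcommand{\ini}{\text{i}}
\newcommand{\fin}{\text{f}}
\newcommand{\st}{\text{s}}
\newcommand{\HCS}{\text{HCS}}

\begin{document}

\title{An elementary proof of the one-switch optimal control of uniformly heated granular fluids in linear response}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Ruiz-Pino and Prados found the fastest connection between two steady states of a uniformly heated granular gas with bounded driving, for the linearised equations of the first Sonine approximation. It is a bang-bang protocol with one switching. We give a short proof of their theorem that needs no control theory. The intermediate value theorem produces the protocol, and one integral with a non-negative integrand shows that every other connection is slower. The order of the bangs, the equations for the switching and connection times, and the condition on the bounds for a connection to exist come out of the same argument. In an appendix, which the main proof does not use, the one-switch result is extended to the non-linear first Sonine equations, for any finite non-negative bounds that strictly enclose the target driving.
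\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A gas of inelastic hard spheres loses kinetic energy in every collision. If its particles are also kicked by white noise of intensity $\chi$, it settles into a non-equilibrium steady state (NESS), whose granular temperature $T$ is fixed by $\chi$~\cite{vanNoije,Montanero}. The velocity distribution is not Gaussian. In the first Sonine approximation, this is taken into account by coupling $T$ to one further variable, the excess kurtosis $a_2$~\cite{Garcia,Kovacs}.

Moving the gas from one NESS to another in a finite time thus requires tuning two variables with a single control $\chi(t)$. The fastest way of doing so was first studied by Prados~\cite{Prados}, in the limit of a thermostat of unlimited power. Ruiz-Pino and Prados~\cite{RP} then solved the problem for bounded driving in linear response. They proved that the optimal driving jumps once between its two bounds, with cooling first if the target is colder and heating first if it is hotter. They also found the equations for the two durations, and showed that the target can be reached precisely when its driving lies strictly between the bounds.

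Their proof starts from the theorem that limits the number of switchings in linear systems with real spectrum~\cite{Feldbaum}, quoted from Ref.~\cite{Pontryagin}, where it is deduced from the maximum principle. A controllability hypothesis is checked, a study of tangents and slopes in the phase plane fixes the order of the bangs, and an analysis of the resulting transcendental equations decides which targets are reachable. The textbook treatment of systems with two time constants~\cite{Athans} likewise combines the maximum principle with switching curves. Later work on harmonically confined Brownian particles~\cite{Patron} and on the preparation of granular states~\cite{Rios} also relies on the maximum principle. The bound on the number of switchings has been rederived from a rank condition on the switching times~\cite{Wang}, which is again a necessary condition for optimality.

In this work, we show that no necessary condition is needed. The linearised gas has a fast and a slow mode, and both relax towards the current value of the driving. Cool the gas, and ask how long each mode would have to be reheated to return to its target value. When the slow mode has only just crossed that value, the fast one needs longer. After a very long cooling, the slow one needs longer. At some instant in between they need the same time, and this is the switching time. Optimality then follows from a one-line comparison of signs.

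That last comparison is a classical device. It goes back to Markov's moment problem~\cite{Krein}, and it is the usual way of proving sufficiency and uniqueness in linear time-optimal control; see Refs.~\cite{Bellman,LaSalle,Pontryagin} for that theory and Ref.~\cite{Korobov} for its formulation in terms of moments. The decoupled form of the equations is also standard~\cite{Athans,Patron}. Our contribution is to supply the candidate directly, by the crossing argument above. The comparison then proves the whole theorem, and the other ingredients of the earlier proof can be dropped.

The paper is organised as follows. Section~\ref{sec:model} recalls the model. The theorem is stated and proved in Sec.~\ref{sec:optimal}. In Sec.~\ref{sec:time}, we recover the formulas of Ref.~\cite{RP} for the connection time and its dependence on the bounds. Section~\ref{sec:discussion} compares the proofs. Appendix~\ref{app:rates} checks the elementary inequalities for the coefficients, and Appendix~\ref{app:nonlinear} treats the non-linear equations.

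\section{The model}
\label{sec:model}

We consider smooth hard spheres in dimension $d=2,3$, with restitution coefficient $0\le\alpha<1$. We use the dimensionless variables of Ref.~\cite{RP}, in which the target temperature and the target driving equal unity, and $A_2=a_2/a_2^{\st}$ is the excess kurtosis divided by its steady value. The first Sonine equations are
\begin{subequations}\label{eq:nonlinear}
\begin{align}
\dot T&=\beta\chi-T^{3/2}(1+\epsilon A_2),\\
\dot A_2&=\frac{2}{T}\left[(T^{3/2}-\chi)A_2+BT^{3/2}(1-A_2)\right].
\end{align}
\end{subequations}
Their coefficients are
\begin{equation}\label{eq:coefficients}
\beta=1+\epsilon,\qquad \epsilon=\frac{3}{16}a_2^{\st}=\frac{3(1-\alpha)(1-2\alpha^2)}{D},\qquad B=\frac{D}{E},
\end{equation}
where
\begin{align*}
D&=73+56d-24d\alpha-105\alpha+30(1-\alpha)\alpha^2,\\
E&=16(1-\alpha)(3+2d+2\alpha^2).
\end{align*}
The expression for $B$ is the ratio $a_2^{\HCS}/(a_2^{\HCS}-a_2^{\st})$ of Ref.~\cite{RP}, with the common numerator of the two cumulants cancelled. At $\alpha=1/\sqrt2$, where $a_2^{\st}=0$, the scaled equations are understood by continuity.

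Linear response corresponds to putting $T=1+\delta T$, $A_2=1+\delta A_2$, $\chi=1+\delta\chi$ and keeping first-order terms. With the shorthand $u\equiv\delta\chi$,
\begin{subequations}\label{eq:linear}
\begin{align}
\frac{d}{dt}\delta T&=\beta\left(u-\tfrac32\delta T\right)-\epsilon\,\delta A_2,\\
\frac{d}{dt}\delta A_2&=-2\left(u-\tfrac32\delta T\right)-2B\,\delta A_2 .
\end{align}
\end{subequations}
The relaxation rates of this system are the roots of
\begin{equation}\label{eq:char}
\Pi(\lambda)=\left(\lambda-\tfrac32\beta\right)(\lambda-2B)+3\epsilon .
\end{equation}
Since $\Pi(0)>0>\Pi(2)$ (Appendix~\ref{app:rates}), they are real and satisfy $\lambda_1>\lambda_2>0$. We write $k=\lambda_1-\lambda_2$.

\section{Optimal control in linear response}
\label{sec:optimal}

Fix finite bounds $\delta\chi_{\min}\le\delta\chi_{\max}$ and an initial NESS with $\delta T_{\ini}\ne0$. A \textit{connection} of duration $\tau$ is a measurable function $u:[0,\tau]\to[\delta\chi_{\min},\delta\chi_{\max}]$ that takes the solution $(\delta T,\delta A_2)$ of Eq.~\eqref{eq:linear} from $(\delta T_{\ini},0)$ to $(0,0)$. Controls that agree almost everywhere are identified. The initial driving $h\equiv\delta\chi_{\ini}=\frac32\delta T_{\ini}$ need not lie between the bounds. Let
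\begin{equation}
(p,q)=\begin{cases}
(\delta\chi_{\min},\delta\chi_{\max}), & \delta T_{\ini}>0\quad\text{(cooling-heating)},\\
(\delta\chi_{\max},\delta\chi_{\min}), & \delta T_{\ini}<0\quad\text{(heating-cooling)}.
\end{cases}
\end{equation}

\medskip\noindent
\textbf{Theorem 1} (Ruiz-Pino and Prados~\cite{RP})\textbf{.}
\textit{For the linearised system~\eqref{eq:linear}, a connection exists if and only if $\delta\chi_{\min}<0<\delta\chi_{\max}$. In that case there is exactly one connection of minimum duration, namely
\begin{equation}\label{eq:bang}
u^*(t)=\begin{cases} p, & 0\le t<t_J,\\ q, & t_J\le t\le t_{\fin},\end{cases}
\end{equation}
where $(t_J,t_{\fin})$ is the unique solution with $0<t_J<t_{\fin}$ of
\begin{equation}\label{eq:times}
(h-p)\,e^{-\lambda_jt_J}+q\,e^{\lambda_j(t_{\fin}-t_J)}=q-p,\qquad j=1,2 .
\end{equation}}

The proof occupies the rest of this section. Define the two modes
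\begin{equation}
x_j=\tfrac32\delta T+c_j\,\delta A_2,\qquad c_j=\tfrac12\left(\tfrac32\beta-\lambda_j\right).
\end{equation}
The relation $\Pi(\lambda_j)=0$ reads $\frac32\epsilon+2Bc_j=\lambda_jc_j$, so Eq.~\eqref{eq:linear} gives
\begin{equation}\label{eq:modes}
\dot x_j=\lambda_j(u-x_j),\qquad x_j(0)=h .
\end{equation}
As $c_1\ne c_2$, the target is $x_1=x_2=0$. Integrating Eq.~\eqref{eq:modes}, it is reached at time $\tau$ if and only if
\begin{equation}\label{eq:moments}
\int_0^\tau e^{\lambda_jt}\,u(t)\,dt=-\frac{h}{\lambda_j},\qquad j=1,2 .
\end{equation}

\subsection{$T_{\ini}>1$. Cooling, then heating}

Here $h>0$. By Eq.~\eqref{eq:moments}, a connection must take negative values. It must also take positive values, because subtracting the two conditions gives
\begin{equation}\label{eq:difference}
\int_0^\tau\left(e^{\lambda_1t}-e^{\lambda_2t}\right)u(t)\,dt=\frac{kh}{\lambda_1\lambda_2}>0 .
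\end{equation}
Hence $p<0<q$ is necessary, and we assume it from now on.

\textit{The protocol exists.} After cooling with $u=p$ for a time $s$, the modes are
\[
x_j(s)=p+(h-p)e^{-\lambda_js}.
\]
Let $s_0>0$ be the time at which the slow mode $x_2$ vanishes. For $s\ge s_0$ we have $x_1(s)<x_2(s)\le0$, and heating with $u=q$ from then on brings mode $j$ to zero after a further time
\begin{equation}\label{eq:reheat}
\theta_j(s)=\frac{1}{\lambda_j}\ln\left(1-\frac{x_j(s)}{q}\right).
\end{equation}
At $s=s_0$ we have $\theta_1>0=\theta_2$. As $s\to\infty$, $\theta_j\to\lambda_j^{-1}\ln(1-p/q)$, so eventually $\theta_1<\theta_2$. By continuity, $\theta_1(t_J)=\theta_2(t_J)>0$ for some $t_J>s_0$. Calling this common value $t_{\fin}-t_J$, we have solved Eq.~\eqref{eq:times}, which says exactly that both modes vanish at the end of the protocol~\eqref{eq:bang}.

\textit{Every other connection is slower.} Take any solution of Eq.~\eqref{eq:times} with $0<t_J<t_{\fin}$, and let $u^*$ be the corresponding protocol. Let $u$ be a connection of duration $\tau\le t_{\fin}$, and extend it up to $t_{\fin}$ by the allowed value $0$. Both controls satisfy Eq.~\eqref{eq:moments} on $[0,t_{\fin}]$. Therefore
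\begin{equation}\label{eq:key}
\int_0^{t_{\fin}}\left[e^{\lambda_1(t-t_J)}-e^{\lambda_2(t-t_J)}\right]\left[u^*(t)-u(t)\right]dt=0 .
\end{equation}
Before $t_J$, the first bracket is negative and the second is $p-u\le0$. After $t_J$, the first is positive and the second is $q-u\ge0$. The integrand is thus non-negative, and $u=u^*$ almost everywhere. Since $u^*$ never vanishes, $\tau=t_{\fin}$. So $u^*$ is the only fastest connection, which also shows that the solution of Eq.~\eqref{eq:times} is unique.

\subsection{$T_{\ini}<1$. Heating, then cooling}

Changing the signs of $u$, $x_j$, $h$, $p$ and $q$ preserves Eqs.~\eqref{eq:bang}, \eqref{eq:times} and \eqref{eq:modes}, and turns this case into the previous one. This completes the proof of Theorem 1.\hfill$\square$

\section{Minimum connection time and the bounds on the driving}
\label{sec:time}

The quantitative results of Ref.~\cite{RP} for $t_{\fin}$ follow from the same equations. We assume $\delta\chi_{\min}<0<\delta\chi_{\max}$ throughout this section. In the derivations we take $h>0$, and the results are written so as to hold for both signs.

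First, Eq.~\eqref{eq:times} can be rearranged as
\[
W_j\equiv1-\frac{h-p}{q-p}\,e^{-\lambda_jt_J}=\frac{q}{q-p}\,e^{\lambda_j(t_{\fin}-t_J)} .
\]
Solving for $t_{\fin}-t_J$, and then eliminating it, we obtain
\begin{equation}
t_{\fin}=t_J+\frac1k\ln\frac{W_1}{W_2},\qquad (q-p)\,W_2^{\lambda_1/k}=q\,W_1^{\lambda_2/k}.
\end{equation}
These are the expressions in Secs.~III\,A and III\,B of Ref.~\cite{RP}.

Second, $t_{\fin}$ strictly decreases when either bound is loosened: the old optimum is still a connection, but it is no longer of the form~\eqref{eq:bang}. Using $u\ge p$ in Eq.~\eqref{eq:moments} and $u\le q$ in Eq.~\eqref{eq:difference}, we also get
\begin{equation}
t_{\fin}\ge\frac{1}{\lambda_2}\ln\left(1+\left|\frac hp\right|\right),\qquad
t_{\fin}\ge\frac{1}{\lambda_1}\ln\left(1+\frac{k}{\lambda_2}\left|\frac hq\right|\right).
\end{equation}
Thus, for a fixed initial state, $t_{\fin}$ diverges when either bound approaches the target driving.

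Finally, let $h\to0$ with the bounds fixed. By Eq.~\eqref{eq:moments},
\[
\int_0^{t_{\fin}}\left|e^{\lambda_1(t-t_J)}-e^{\lambda_2(t-t_J)}\right|\,|u^*(t)|\,dt
=h\left(\frac{e^{-\lambda_2t_J}}{\lambda_2}-\frac{e^{-\lambda_1t_J}}{\lambda_1}\right).
\]
The right hand side tends to zero, and hence so do the two durations $t_J$ and $\theta=t_{\fin}-t_J$. To leading order, this identity becomes $|p|t_J^2+q\theta^2\sim2h/(\lambda_1\lambda_2)$. In particular $h=O(t_{\fin}^2)$, so Eq.~\eqref{eq:moments} gives $q\theta-|p|t_J=O(t_{\fin}^2)$. Consequently $t_J\sim qt_{\fin}/(q-p)$ and $\theta\sim|p|t_{\fin}/(q-p)$, and
\begin{equation}
t_{\fin}^2\sim\frac{2}{\lambda_1\lambda_2}\,
\frac{(\delta\chi_{\max}-\delta\chi_{\min})\,|\delta\chi_{\ini}|}{-\delta\chi_{\min}\,\delta\chi_{\max}},
\end{equation}
which is the short-time law of Ref.~\cite{RP}.

\section{Discussion}
\label{sec:discussion}

The proof of Theorem 1 consists of a linear change of variables, one use of the intermediate value theorem, and the identity~\eqref{eq:key}. It covers all measurable controls, asymmetric bounds, and initial drivings outside the bounds.

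The route through necessary conditions has more steps. One has to know that the target is reachable and that a fastest control exists, the latter by a compactness theorem. One then needs the maximum principle, controllability, and a count of the zeros of the switching function. Lastly, the wrong order of the bangs has to be excluded. Here the crossing of $\theta_1$ and $\theta_2$ settles reachability, the order and the durations at once, and Eq.~\eqref{eq:key} gives existence and uniqueness of the optimum. The general switching theorem quoted in Appendix~A of Ref.~\cite{RP} is not used, and neither are the analyses in Appendices~B and~C of that work.

Equation~\eqref{eq:key} has a simple physical meaning. The driving does not appear in the time derivative of $x_2/\lambda_2-x_1/\lambda_1$, so this combination behaves like the position of a particle on which $u$ acts as a force. For $h>0$, no control can take the position further down by time $t_J$ than full cooling does. On the other hand, no control can come to rest at the target by time $t_{\fin}$ from a higher position at $t_J$ than full heating does. A competitor is caught between these two inequalities. In this form the argument does not depend on linearity, as shown in Appendix~\ref{app:nonlinear}. All our statements concern the first Sonine approximation; we make no claim about the full kinetic equation.

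\appendix

\section{Relaxation rates: checking the inequalities}
\label{app:rates}

For $d\ge2$ and $0\le\alpha<1$ we have $E>0$ and
\[
5D-8E=24d-19+(136d-141)\alpha-106(1-\alpha)\alpha^2\ge29+25\alpha>0 .
\]
Also, $B|\epsilon|=3|1-2\alpha^2|/[16(3+2d+2\alpha^2)]\le3/112$. Therefore
\begin{equation}\label{eq:bounds}
B>\frac85,\qquad |\epsilon|<\frac1{56}.
\end{equation}
It follows that $\Pi(0)=3(\beta B+\epsilon)>0$ and $\Pi(2)=-(1-3\epsilon)(B-1)+3\epsilon<0$.

\section{One switching in the non-linear case}
\label{app:nonlinear}

For the non-linear equations, Appendix~D of Ref.~\cite{RP} compares the two-step protocol with bang-bang protocols having more steps, in the limit $\chi_{\min}=0$, $\chi_{\max}=\infty$. Here we treat finite bounds and all measurable controls. We are not aware of an earlier proof for this case.

\medskip\noindent
\textbf{Theorem 2.}
\textit{Let $d=2,3$, $0\le\alpha<1$, $0\le\chi_{\min}<1<\chi_{\max}<\infty$, and $0<T_{\ini}\ne1$. Among the measurable drivings with values in $[\chi_{\min},\chi_{\max}]$, exactly one takes the solution $(T,A_2)$ of Eq.~\eqref{eq:nonlinear} from $(T_{\ini},1)$ to $(1,1)$ in minimum time. It consists of two bangs of positive duration: $\chi_{\min}$ followed by $\chi_{\max}$ if $T_{\ini}>1$, and the reverse if $T_{\ini}<1$.}
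\medskip

We find coordinates in which the system is cooperative, and then use Kamke's comparison principle forwards and backwards in time. That principle and the convergence argument below are standard for monotone systems~\cite{Kamke,Smith,Angeli}; their short proofs are included. We write $A$ for $A_2$.

\textit{Coordinates.} Under any bounded driving $\chi\ge0$, a solution that starts in $\Omega=\{T>0,\ 0<A<3\}$ remains there for all later times (see Ref.~\cite{Rios} for the sharp range of the kurtosis). Indeed, $\dot A=2BT^{1/2}>0$ at $A=0$, and $\dot A\le2T^{1/2}(3-2B)<0$ at $A=3$. Moreover, $-2T^{3/2}\le\dot T\le\beta\chi$ in $\Omega$, so $T$ neither vanishes nor diverges in a finite time.

Let
\[
r=A^{\beta/2},\qquad z=Tr,\qquad y=T-z/4 .
\]
Here $z^2$ is the quantity conserved under infinitely strong heating in Ref.~\cite{Prados}. In the coordinates $(y,z)$, the region $\Omega$ is a convex cone inside the positive quadrant, and the NESSs are the points $(3T/4,T)$. Equation~\eqref{eq:nonlinear} becomes
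\begin{equation}
\dot y=\beta\chi+F(y,z),\qquad \dot z=G(y,z),
\end{equation}
with
\[
G=zT^{1/2}(1-A)\left(\epsilon+\frac{\beta B}{A}\right),\qquad F=-T^{3/2}(1+\epsilon A)-\frac G4 .
\]
For $0<A\le3$, $G$ vanishes only at $A=1$. Differentiating with $T=y+z/4$ and $A=(z/T)^{2/\beta}$, we find
\begin{align}
\frac{\partial_yG}{rT^{1/2}}&=\frac BA\left[2+\frac\beta2(1-A)\right]+\epsilon\left[\frac{2A}{\beta}+\frac{1-A}{2}\right],\label{eq:Gy}\\
\frac{4\,\partial_zF}{T^{1/2}}&=BX-\frac32-\epsilon Y,\label{eq:Fz}
\end{align}
where
\begin{align*}
X&=\frac1A\left(2-\frac r2\right)+\left(1-\frac1A\right)\beta\left(1+\frac r8\right),\\
Y&=\frac{A(4-r)^2}{2\beta r}+1+\frac A2+\frac{(1-A)r}{8}.
\end{align*}

Both derivatives are positive in $\Omega$, by Eq.~\eqref{eq:bounds}. The right hand side of Eq.~\eqref{eq:Gy} exceeds $B(2-\beta)/3-7|\epsilon|>0$. For Eq.~\eqref{eq:Fz} there are two cases.
\begin{itemize}
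\item If $A\le1$, then $A\le r\le1$ and $2-r/2\ge3/2>\beta(1+r/8)$. Hence $X\ge3/2$ and $0<Y<8/\beta+2$.
\item If $1<A<3$, then $r$ and $A/r$ lie in $(1,1.8)$. Hence $X$ is a convex combination of two numbers larger than $1.1$, and $0<Y<8.1/\beta+2.5$.
\end{itemize}
In both cases $X>1.1$ and $0<Y<11$, so the right hand side of Eq.~\eqref{eq:Fz} exceeds $1.76-1.5-11/56>0$.

\textit{Comparison.} Let $(\Delta y,\Delta z)$ be the difference between two solutions in $\Omega$, and $\Delta\chi$ the difference between their drivings. This difference solves a linear system whose matrix is the Jacobian of $(F,G)$, averaged over the segment joining the two states. Multiplying $\Delta y$ and $\Delta z$ by positive integrating factors removes the diagonal terms and leaves
\[
\dot\xi_1=a(t)\,\xi_2+c(t)\,\Delta\chi,\qquad \dot\xi_2=b(t)\,\xi_1,
\]
with continuous $a,b,c>0$. This has two consequences on any interval $[t_0,t_1]$.
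\begin{itemize}
\item[(F)] If $\Delta y,\Delta z\ge0$ at $t_0$ and $\Delta\chi\ge0$, then $\Delta y,\Delta z\ge0$ throughout. Moreover, $\Delta z(t_1)>0$ unless $\Delta\chi=0$ almost everywhere.
\item[(B)] If $\Delta y=\Delta z=0$ at $t_1$ and $\Delta\chi\le0$, then $\Delta z(t_0)\le0$. Moreover, $\Delta z(t_0)<0$ unless $\Delta\chi=0$ almost everywhere.
\end{itemize}
For (F), all the Picard iterates are non-negative, and then $\xi_2(t_1)\ge\int_{t_0}^{t_1}dt\,b(t)\int_{t_0}^{t}ds\,c(s)\Delta\chi(s)$. Statement (B) follows from (F), because the system keeps its form when the signs of $t$, $\xi_2$ and $\Delta\chi$ are reversed.

\textit{Relaxation.} Start from a NESS and apply a constant driving $\bar\chi>0$. By (F), the solution stays, coordinate by coordinate, between its initial point and the NESS of $\bar\chi$. Applying (F) to the solution and its time translates shows that it is monotone. It therefore converges to a stationary point with $T>0$ and $0<A\le3$, which can only be the NESS of $\bar\chi$. Every point of $\Omega$ lies between two NESSs, so by (F) the same limit is reached from every initial state in $\Omega$. Thus $z>1$ eventually under $\chi_{\max}$, and $z<1$ eventually under $\chi_{\min}$. (If $\chi_{\min}=0$, compare with $\bar\chi=1/2$.)

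\textit{The protocol exists.} Let $T_{\ini}>1$. Denote by $z_s(t)$ the evolution of $z$ when $\chi_{\min}$ is applied up to time $s$ and $\chi_{\max}$ afterwards. Choose $S$ with $z_S(S)<1$, and then $L>S$ with $z_S(L)>1$. For $0\le s\le S$ we have $z_s(0)>1$ and, by (F), $z_s(L)\ge z_S(L)>1$.

The minimum of $z_s$ over $[0,L]$ is continuous in $s$. It is below $1$ for $s=S$. It is above $1$ for $s=0$, by (F) applied to this solution and the target NESS. So it equals $1$ for some $s=t_J\in(0,S)$, and it is attained at some $t_{\fin}\in(0,L)$. There $\dot z=G=0$, which gives $A=1$ and $T=z=1$. Furthermore $t_{\fin}>t_J$. Otherwise $\chi<1$ on $[0,t_{\fin})$, and (B), applied to this solution and the target NESS, would give $T_{\ini}<1$.

\textit{Every other connection is slower.} Take a connection of duration $\tau\le t_{\fin}$, extend it by $\chi=1$, and subtract from it the protocol just constructed. The states agree at $0$ and at $t_{\fin}$, while $\Delta\chi\ge0$ before $t_J$ and $\Delta\chi\le0$ afterwards. By (F), $\Delta z(t_J)\ge0$, and by (B), $\Delta z(t_J)\le0$. Neither inequality can be strict, so $\Delta\chi=0$ almost everywhere and $\tau=t_{\fin}$.

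For $T_{\ini}<1$, the last two steps apply with the bounds exchanged, the minimum replaced by the maximum, and the inequalities for $z$ and $\chi$ reversed.\hfill$\square$

\end{document}
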